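\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ph}{\varphi}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Screening and Second-Order Cone Feasibility\\ in Quasi-Polynomially Many Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screening test asks whether a linear function stays below a threshold on a convex region built from spheres, ellipsoids and half spaces. Closed forms answer this question exactly for the simplest regions. In general it is a second-order cone feasibility problem, for which the known exact methods use exponentially many arithmetic operations. This paper gives a deterministic algorithm that decides every second-order cone system with $N$ integer coefficients of $L$ bits in $2^{O(\log^2(N+\log L))}$ arithmetic operations. No interior point, nondegeneracy or condition number is assumed. For the group lasso, we show that polynomially many operations suffice to find exactly which groups have a slack dual constraint, which is the strongest test that any region bound can give.
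\end{abstract}

\section{Introduction}

Most coefficients usually vanish in a solution of the lasso problem \cite{Tib},
\begin{equation}\label{eq:lasso}
\min_{w}\quad \tfrac12\|x-Bw\|_2^2+\lambda\|w\|_1 .
\end{equation}
The same holds for the group lasso \cite{YL}, whose penalty is a sum of Euclidean norms of blocks of $w$. Screening \cite{EVR} looks for these coefficients in advance. It encloses the dual solution in a compact region $\RR$ and considers
\begin{equation}\label{eq:mu}
\mu(b)=\max_{\theta\in\RR}\ b^T\theta .
\end{equation}
A lasso feature $b$ is discarded when both $\mu(b)$ and $\mu(-b)$ are below one.

Smaller regions discard more features. This has led from spheres to domes, ellipsoids and regions that shrink with the duality gap \cite{XR,DP,Ndi}. Wang and Ramadge \cite{WR} considered one sphere cut by $m$ half spaces. They pointed out that closed forms can hardly be expected beyond $m=2$, and they reduced \eqref{eq:mu} to dimension $m$. The question behind their work is how many operations the test needs when no formula is available. We study this question for all regions described by second-order cone constraints. These include the regions above and the dual feasible set of the group lasso.

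Numerical optimization does not settle the matter. Interior point methods reach accuracy $\epsilon$ at a cost proportional to $\log(1/\epsilon)$ \cite{NN}. With curved constraints, the margin of the test can be doubly exponentially small, as the chain $\theta_1\ge\frac12$, $\theta_{k+1}\ge\theta_k^2$ shows. The resulting bound for an exact answer is exponential. Algebraic methods are polynomial when the dimension or the number of quadratic constraints is fixed \cite{PK,GP}, and exponential otherwise. Exact duality supplies certificates \cite{Ram,Hu}, but these consist of real numbers, with no efficient way to compute them. Polynomially many operations are known to suffice for comparing sums of square roots \cite{Tiw} and, since 2026, for linear programs with arbitrary real data \cite{OAI,LTF}. We know of no published subexponential bound for general second-order cone systems.

This paper proves a quasi-polynomial bound (Theorem~\ref{thm:exact}). It also shows that feasibility and infeasibility both have short binary certificates that can be checked in polynomially many operations. For projection onto an intersection of ellipsoids with a known interior point, and hence for the group lasso, we obtain a polynomial bound (Theorem~\ref{thm:group}). Only this last result uses the fixed point theorem of \cite{OAI}.

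All these bounds count exact arithmetic operations. The numbers involved may have exponentially many bits, so we do not claim a bound on bit complexity. Such a bound would also apply to the sum of square roots problem, which is the system $t_k^2\le a_k$, $\sum_k t_k\ge a_0$. See \cite{ABKM,TV} for the relation between the two models.

The proof attaches two positive weights to each constraint and eliminates $\theta$ by least squares. If the correct weights are known up to polynomial factors, they can be refined at a cost polynomial in $\log\log(1/\epsilon)$. If the guess is poor, the attempt still reveals one fact about their orders of magnitude, and a discrete search combines these facts.

Several ideas are borrowed. The weights come from the usual variational formula for a norm \cite{Bach}. Our smoothness condition is a variant of the compatibility conditions of Nesterov and Nemirovskii \cite{NN}. Long steps between a few critical scales are in the spirit of Vavasis and Ye \cite{VY}. Searching over the exponents of a diagonal scaling, with hypotheses about a few coordinates at a time, follows \cite{OAI,LTF}. The balanced queries follow Chen, Li and Yannakakis \cite{CLY}, and the recursion resembles quasi-polynomial algorithms for games and contractions \cite{Par,SF}. The contraction algorithms receive a sign for every coordinate at each query. Our search receives a single index, so it needs a separate proof.

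\section{Core Problem}

An \emph{operation} is an exact addition, subtraction, multiplication, division or comparison, or one bit operation of discrete control. Repeated squaring gives $2^{\pm k}$ in $O(\log k)$ operations. Unmarked norms are Euclidean or spectral. The symbol $\circ$, and quotients and powers of vectors, act on each coordinate. The letters $C$ and $c$ denote large and small absolute constants, which may change from line to line.

The region is
\begin{equation}\label{eq:region}
\RR=\{\theta\in\R^n:\ \|r_k(\theta)\|\le \ell_k(\theta),\ k=1,\dots,m\},
\end{equation}
where $r_k$ is an affine map with linear part $A_k$ and $\ell_k$ is an affine function. A half space has $r_k=0$, and an ellipsoid has constant $\ell_k$. Let $N\ge n,m$ be the number of coefficients in \eqref{eq:region} and $b$, zeros included. For compact $\RR$, the test $\mu(b)<1$ asks whether the extra constraint $b^T\theta\ge1$ makes the region empty. So our task is to decide whether a region \eqref{eq:region} is empty.

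We first solve a penalized problem to very high accuracy. Let $R\ge N$ be an integer such that all coefficients have absolute value at most $2^R$. Put $\eta=2^{-R}$ and
\begin{equation}\label{eq:P}
P(\theta)=\frac\eta2\|\theta\|^2-b^T\theta+\frac1{2\eta}\sum_k V_k(\theta)^2,
\qquad V_k=\max(0,\|r_k\|-\ell_k).
\end{equation}
Later $R$ will be exponential in $N$. The cost should therefore depend on $R$ only through $\log R$.

\begin{lemma}\label{lem:center}
There are $\theta^*\in\R^n$ and $a^*,\sigma^*\in[2^{-CR},2^{CR}]^m$ that satisfy $P(\theta^*)\le\min P+2m\eta$ and solve
\begin{gather}
\eta\theta-b+\sum_k\sigma_k\bigl(A_k^Tr_k(\theta)/a_k-\nabla\ell_k\bigr)=0,\label{eq:stat}\\
\eta\sigma_k=a_k-\ell_k(\theta),\qquad \sigma_k\bigl(a_k^2-\|r_k(\theta)\|^2\bigr)=2\eta a_k .\label{eq:cent}
\end{gather}
\end{lemma}

\begin{proof}
Let $f(\theta,a)=\frac\eta2\|\theta\|^2-b^T\theta+\frac1{2\eta}\sum_k(a_k-\ell_k(\theta))^2$. This quadratic is strictly convex, and $P(\theta)$ is its minimum over $a_k\ge\|r_k(\theta)\|$. Let $(\theta^*,a^*)$ minimize $f-\eta\sum_k\ln(a_k^2-\|r_k\|^2)$ over $a_k>\|r_k\|$. Put $\sigma_k^*=(a_k^*-\ell_k(\theta^*))/\eta$. The optimality conditions are \eqref{eq:stat} and \eqref{eq:cent}, and they give $\sigma^*>0$.

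Write $r_k^*=r_k(\theta^*)$. If $a_k\ge\|r_k(\theta)\|$ for all $k$, then convexity of $f$ and the optimality conditions give
\[
f(\theta,a)-f(\theta^*,a^*)\ge\sum_k\frac{\sigma_k^*}{a_k^*}\Bigl(a_k^*(a_k-a_k^*)-r_k^{*T}(r_k(\theta)-r_k^*)\Bigr)\ge-2m\eta .
\]
This proves the bound on $P(\theta^*)$. Taking $\theta=0$ gives $f(\theta^*,a^*)\le2^{CR}$, so $\theta^*$, $\sigma^*$ and $a^*$ have norm at most $2^{CR}$. The lower bounds follow from $a_k^*\sigma_k^*\ge2\eta$.
\end{proof}

\section{A Monotone Map of the Weights}

Let $G:\R^d_{>0}\to\R^d$ be smooth, with Jacobian $J$. Suppose that $G$ is monotone, that is, $h^TJ(z)h\ge0$ for all $z$ and $h$. Define a norm and a seminorm by
\[
\|h\|_z=\|h/z\|,\qquad |h|_z=(h^TJ(z)h)^{1/2}.
\]
We call $G$ \emph{admissible} if, in addition, for all $z,v,h,g$,
\begin{equation}\label{eq:adm}
|v^TG''(z)[h,g]|\le2\bigl(\|v\|_z|h|_z|g|_z+\|h\|_z|v|_z|g|_z+\|g\|_z|v|_z|h|_z\bigr).
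\end{equation}
Monotone affine maps are admissible, and so is $z\mapsto-1/z$. The class is closed under positive multiples and, by the Cauchy--Schwarz inequality, under sums. It is also closed under the rescaling $G\mapsto y\circ G(y\circ\,\cdot\,)$ for $y>0$.

Now take $d=2m$ and $z=(a,\sigma)>0$. Define
\begin{equation}\label{eq:Psi}
\Psi(z)=\min_\theta\ \frac\eta2\|\theta\|^2-b^T\theta+\sum_k\sigma_k\Bigl(\frac{\|r_k(\theta)\|^2}{2a_k}+\frac{a_k}2-\ell_k(\theta)\Bigr).
\end{equation}
The minimizer $\theta(z)$ solves the linear system \eqref{eq:stat}, whose matrix is at least $\eta I$. With $u_k=r_k(\theta(z))/a_k$, the map $F=(\nabla_a\Psi,-\nabla_\sigma\Psi)$ has components
\[
F_{a_k}=\tfrac12\sigma_k(1-\|u_k\|^2),\qquad F_{\sigma_k}=\ell_k(\theta(z))-\tfrac12a_k(1+\|u_k\|^2).
\]
Set
\begin{equation}\label{eq:G0}
G_0(z)=F(z)+(0,\eta\sigma)-\eta/z .
\end{equation}
Both $G_0$ and its Jacobian can be evaluated in $\poly(N)$ operations. At $z^*=(a^*,\sigma^*)$ we have $\theta(z^*)=\theta^*$, and \eqref{eq:cent} gives $G_0(z^*)=0$.

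\begin{lemma}\label{lem:adm}
The maps $F$ and $G_0$ are admissible.
\end{lemma}

\begin{proof}
It suffices to treat $F$. Let dots denote derivatives in the direction $h=(\dot a,\dot\sigma)$. Then $A_k\dot\theta=\dot a_ku_k+a_k\dot u_k$. Differentiate \eqref{eq:stat} and multiply by $\dot\theta$ to get
\[
\eta\|\dot\theta\|^2+\sum_k\sigma_ka_k\|\dot u_k\|^2
=\sum_k\Bigl(\dot\sigma_k\nabla\ell_k^T\dot\theta-\dot\sigma_k\dot a_k\|u_k\|^2-(\dot\sigma_ka_k+\sigma_k\dot a_k)u_k^T\dot u_k\Bigr).
\]
The right side equals $h^T\dot F$. Hence $F$ is monotone and
\begin{equation}\label{eq:energy}
\sum_k\sigma_ka_k\|\dot u_k\|^2\le|h|_z^2 .
\end{equation}

Since $\theta(z+th)=\theta+t\dot\theta+O(t^2)$, substituting $\theta+t\dot\theta$ in \eqref{eq:Psi} gives $\Psi(z+th)$ up to $O(t^4)$. Along this line, $r_k=(a_k+t\dot a_k)u_k+ta_k\dot u_k$. The result of the substitution is therefore a quadratic polynomial in $t$ plus
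\[
\frac{t^2}2\sum_k a_k^2\|\dot u_k\|^2\,\frac{\sigma_k+t\dot\sigma_k}{a_k+t\dot a_k}.
\]
It follows that
\[
\Psi'''(z)[h,h,h]=3\sum_k\sigma_ka_k\|\dot u_k\|^2\Bigl(\frac{\dot\sigma_k}{\sigma_k}-\frac{\dot a_k}{a_k}\Bigr).
\]
Here $\dot u_k$ is linear in $h$, and the last factor is at most $2\|h\|_z$ in absolute value. Polarization and \eqref{eq:energy} bound $|\Psi'''[v,h,g]|$ by the right side of \eqref{eq:adm}.

Finally, $v^TF''[h,g]=\Psi'''[\bar v,h,g]$, where $\bar v=(v_a,-v_\sigma)$. This sign change preserves $\|v\|_z$. It also preserves $|v|_z^2=v_a^T\Psi_{aa}v_a-v_\sigma^T\Psi_{\sigma\sigma}v_\sigma$.
\end{proof}

We will use admissibility through three estimates.

\begin{lemma}\label{lem:taylor}
If $G$ is admissible and $\|h\|_z\le\frac12$, then for every $v$,
\begin{align}
|h|_z^2&\le C\,h^T(G(z+h)-G(z)),\label{eq:Ta}\\
|v|_{z+h}&\le C\bigl(|v|_z+\|v\|_z|h|_z\bigr),\label{eq:Tb}\\
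|v^T(G(z+h)-G(z)-J(z)h)|&\le C\bigl(\|v\|_z|h|_z^2+\|h\|_z|v|_z|h|_z\bigr).\label{eq:Tc}
\end{align}
\end{lemma}

\begin{proof}
Use the subscript $t\in[0,1]$ for the point $z+th$, and note that $\|\cdot\|_t\le2\|\cdot\|_0$. By \eqref{eq:adm}, the derivative of $|h|_t^2$ is at most $6|h|_t^2$ in absolute value. So $|h|_t$ and $|h|_0$ agree up to a constant factor, and integrating $|h|_t^2$ gives \eqref{eq:Ta}. Next, \eqref{eq:adm} bounds the derivative of $|v|_t^2$ by $C(|v|_t^2+\|v\|_0^2|h|_0^2)$. Gronwall's inequality gives \eqref{eq:Tb} at every point of the segment. Insert these bounds and \eqref{eq:adm} in $\int_0^1(1-t)\,v^TG''(z+th)[h,h]\,dt$ to obtain \eqref{eq:Tc}.
\end{proof}

\section{Long Steps Along a Regularization Path}

In this section $G$ is any admissible map. Let
\[
\ph(z)=\sum_j\bigl(\tfrac12z_j^2-\ln z_j-\tfrac12\bigr)\ge0,\qquad \nabla\ph(z)=z-1/z .
\]
For $\nu>0$, let $z(\nu)$ be the zero of the admissible map $H_\nu=G/\nu+\nabla\ph$. By monotonicity of $G$, the product $(z-\one)^TH_\nu(z)$ tends to $+\infty$ at infinity and at the boundary of the orthant. So a zero exists by Brouwer's theorem. Since $H_\nu$ is strongly monotone with modulus one, the zero is unique and continuous in $\nu$, and $\|z-z(\nu)\|\le\|H_\nu(z)\|$ for every $z$.

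Let $z=z(\nu)$ and $z'=z(\nu')$ with $\nu'<\nu$. Monotonicity of $G$ and of $\nabla\ph$ gives
\[
\nu\nabla\ph(z)^T(z'-z)\ge\nu'\nabla\ph(z')^T(z'-z)\ge\nu'\nabla\ph(z)^T(z'-z).
\]
Therefore
\begin{equation}\label{eq:cut}
\nabla\ph(z)^T(z'-z)\ge0,\qquad
\ph(z')-\ph(z)\ge\sum_j\Bigl(\frac{z_j'}{z_j}-1-\ln\frac{z'_j}{z_j}\Bigr)\ge0 .
\end{equation}
The same argument, with $\nu'=0$, applies when $z'$ is a zero of $G$.

Fix an integer $\Gamma\ge1$. On the set $\{\ph\le\Gamma+4\}$ we have $\|z\|^2=O(\Gamma+d)$ and $z_j\ge2^{-O(\Gamma)}$. Choose an integer $M=O(\Gamma+d)$, $M\ge2$, that bounds $\|z\circ\nabla\ph(z)\|$ at all points within a coordinatewise factor two of this set. The next lemma shows that the path hardly moves except near a few values of $\nu$, however degenerate $G$ may be.

\begin{lemma}\label{lem:gap}
Let $I\subset(0,\infty)$ be a compact interval on which $\ph(z(\nu))\le\Gamma+3$. Then $I$ is a union of $O(d\Gamma)$ intervals $[\alpha,\beta]$ such that, for $\alpha\le\nu'\le\nu\le\beta$,
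\[
\|z(\nu')-z(\nu)\|_{z(\nu)}\le CM\bigl((\nu/\beta)^{1/4}+(\alpha/\nu')^{1/4}\bigr).
\]
\end{lemma}

\begin{proof}
Start at the lower end $\hat\nu$ of $I$, with $\hat z=z(\hat\nu)$. Increase $\nu$ until $\|z(\nu)-\hat z\|_{\hat z}=\frac14$, and begin a new piece there. By \eqref{eq:cut}, each complete piece lowers $\ph$ by a constant. So there are $O(\Gamma)$ pieces.

Fix a piece, and rescale $G$ and the argument of $\ph$ so that $\hat z=\one$. On the ball of radius $\frac14$ about $\hat z$ we then have $\|\nabla\ph\|\le2M$ and $\nabla^2\ph\succeq\frac12I$. Write $\hat J=J(\hat z)$ and $|\cdot|=|\cdot|_{\hat z}$. Cut the piece at the singular values of $\hat J$, and let $[\alpha,\beta]$ be one of the resulting intervals. Let $\Pi$ be the orthogonal projection onto the right singular vectors with singular value at most $\alpha$. All other singular values are at least $\beta$. Note that $\|G(\hat z)\|\le2M\alpha$.

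Take $\nu\in[\alpha,\beta]$, and put $z=z(\nu)$, $h=z-\hat z$ and $g=h-\Pi h$. We have $\|G(z)-G(\hat z)\|\le4M\nu$, so $|h|^2\le CM\nu$ by \eqref{eq:Ta}. Choose $v$ with $\hat J^Tv=g$ and $\|v\|\le\|g\|/\beta$. Then $|v|^2=g^Tv\le\|g\|^2/\beta$. By \eqref{eq:Tc},
\[
\|g\|^2=v^T\hat Jh\le CM\nu\|v\|+C|v||h|,
\qquad\text{so}\qquad \|g\|\le CM\sqrt{\nu/\beta}.
\]

Let $w$ minimize $\ph$ over the disc $\{\hat z+\Pi k:\|k\|\le\frac14\}$. This point does not depend on $\nu$. Put $k=w-\hat z$ and $e=z-w$. Then $\|\hat Jk\|\le\alpha$, $|k|^2\le\alpha$, and $|e|\le|h|+|k|\le C\sqrt{M\nu}$. Expanding $G(w)$ about $\hat z$ by \eqref{eq:Tc} gives $|e^TG(w)|\le CM\sqrt{\alpha\nu}$. Since $e^T(G(z)-G(w))\ge0$ and $G(z)=-\nu\nabla\ph(z)$, we obtain
\[
e^T\nabla\ph(z)\le CM\sqrt{\alpha/\nu}.
\]
The point $\hat z+\Pi h$ lies in the disc. So optimality of $w$ gives $e^T\nabla\ph(w)\ge g^T\nabla\ph(w)\ge-2M\|g\|$. Subtracting, we get
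\[
\tfrac12\|z(\nu)-w\|^2\le CM^2\bigl(\sqrt{\nu/\beta}+\sqrt{\alpha/\nu}\bigr).
\]
Apply this at $\nu$ and at $\nu'$, and use the triangle inequality.
\end{proof}

\begin{proposition}\label{pro:path}
Let $\Lambda\ge\Gamma+d$ be an integer with $\|G\|,\|J\|\le2^\Lambda$ on $\{\ph\le\Gamma+4\}$. With $\poly(d,\Gamma,\log\Lambda)$ operations and evaluations of $G$ and $J$, one can compute a point within distance $2^{-\Lambda}$ of some $z(\nu)$ with $\ph(z(\nu))\le\Gamma+3$, and certify one of the following:
\[
\text{\rm(i)}\ \ \nu\le2^{-\Lambda},\qquad\qquad\text{\rm(ii)}\ \ \ph(z(\nu))\ge\Gamma .
\]
\end{proposition}

\begin{proof}
We first examine Newton's method for $H_{\nu'}$, whose zero is $z'=z(\nu')$. The seminorm of this map dominates both $\|\cdot\|$ and $\|\cdot\|_z$. Suppose that $|z-z'|_{z'}\le c$. Let $z^+$ be the next iterate, and put $e=z^+-z'$. Then
\[
H_{\nu'}'(z)e=H_{\nu'}(z')-H_{\nu'}(z)-H_{\nu'}'(z)(z'-z).
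\]
Taking $v=e$ in \eqref{eq:Tc} gives $|e|_z\le C|z-z'|_z^2$. By \eqref{eq:Tb}, $|z^+-z'|_{z'}\le C|z-z'|_{z'}^2$. So the method converges quadratically from $z$ when $c$ is small enough.

Now let $z=z(\nu)$ with $\ph(z)\le\Gamma+3$, and put $Q=\nu/\nu'>1$ and $h=z'-z$. Since $H_{\nu'}(z)=(1-Q)\nabla\ph(z)$,
\begin{equation}\label{eq:step}
\frac{\|h\|_z^2}{1+\|h\|_z}\le h^T\bigl(H_{\nu'}(z')-H_{\nu'}(z)\bigr)\le(Q-1)M\|h\|_z .
\end{equation}
Call the step from $\nu$ to $\nu'$ \emph{good} if $QM\|h\|_z\le c_0$, for a small constant $c_0$. For a good step, \eqref{eq:step} and \eqref{eq:Ta} give $|h|_{z'}^2\le Cc_0$, so Newton's method converges from $z$. Also $\ph(z')\le\ph(z)+\frac12$. By \eqref{eq:step}, the step with $Q=1+\delta$, where $\delta=c_0/(4M^2)$, is always good.

The algorithm is as follows. Let $\tau=2^{-C_0\Lambda}$ for a large constant $C_0$, and let $\nu_i=2^\Lambda\tau^{-1}(1+\delta)^{-i}$. Let $T=O(\Lambda M^2)$ be the first index with $\nu_T\le2^{-\Lambda}$, found by binary search. We keep an index $i$ and a point $\tilde z$ with $\|H_{\nu_i}(\tilde z)\|\le\tau$. Initially $i=0$ and $\tilde z=\one$.

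In one round, for every power of two $s\le T-i$, we run $O(\log\Lambda)$ Newton steps for $H_{\nu_{i+s}}$ from $\tilde z$. A trial is accepted if its iterates stay positive, its final residual is at most $\tau$, and its final value of $\ph$ is at most $\Gamma+2$. We move to the accepted trial with the largest $s$. We stop when $i=T$ or when $\ph(\tilde z)\ge\Gamma+1$. In these comparisons $\ph$ is evaluated to within $\frac1{10}$, which takes $\poly(d,\Gamma)$ operations on the relevant range. The output then has the stated properties.

The Jacobians of the maps $H_{\nu_i}$ are bounded by $2^{O(\Lambda)}$ on $\{\ph\le\Gamma+4\}$, independently of $C_0$. So the starting error $\tau$ is negligible in their seminorms, and the trial for every good step is accepted. In particular, each round advances.

It remains to count rounds. Apply Lemma~\ref{lem:gap} to the part of $[\nu_T,\nu_0]$ on which $\ph(z(\nu))\le\Gamma+3$. Suppose that $\nu_i$ lies in one of its intervals, at distance $\Delta$ from the nearer end on the scale $\log_{1+\delta}\nu$. A step of length $s\le\Delta/10$ satisfies
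\[
QM\|h\|_z\le CM^2(1+\delta)^{-\Delta/8}.
\]
It is therefore good once $\Delta\ge CM^2\log M$. Beyond that threshold, only $O(1)$ rounds start in each dyadic range of $\Delta$. Each interval thus takes $O(M^2\log M+\log T)$ rounds.
\end{proof}

\section{The Search for the Scale of the Weights}

We return to the map $G_0$ and its zero $z^*$. Put $\zeta_0=0$ and $\zeta_j=\lfloor\log_2z_j^*\rfloor$ for $j=1,\dots,d$. By Lemma~\ref{lem:center}, $\|\zeta\|_\infty=O(R)$. Every guess at $\zeta$ either solves the problem or yields information.

\begin{lemma}\label{lem:label}
Given $y\in\Z^{d+1}$ with $\|y\|_\infty=O(d^2R)$, one can compute in $\poly(N,\log R)$ operations either a point $\theta$ with $P(\theta)\le\min P+3m\eta$, or an index $i\in\{0,\dots,d\}$ with
\begin{equation}\label{eq:label}
\zeta_i-y_i<\max_j(\zeta_j-y_j).
\end{equation}
\end{lemma}

\begin{proof}
Shift $y$ so that $y_0=0$, and use its other $d$ coordinates for scaling. Put $\rho=2^{-y}\circ z^*$ and $D=\max(1,\|\rho\|_\infty)$. Index $0$ satisfies \eqref{eq:label} if $D\ge2$. An index $i\ge1$ satisfies it if $\rho_i\le D/2$.

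Apply Proposition~\ref{pro:path} to $G(w)=2^y\circ G_0(2^y\circ w)$, whose zero is $\rho$. Take $\Gamma=40d^2$ and $\Lambda=C_1d^2R$, with $C_1$ large. All the weights involved lie between $2^{-O(d^2R)}$ and $2^{O(d^2R)}$. On this range, $G$, its Jacobian and the Lipschitz constant of $P(\theta(2^y\circ w))$ are at most $2^{O(d^2R)}$, independently of $C_1$. Let $w$ be the resulting path point and $\tilde w$ its computed approximation.

In case (i), the term $-\eta/z$ in \eqref{eq:G0} gives
\[
\eta\sum_j\frac{(w_j-\rho_j)^2}{w_j\rho_j}\le(w-\rho)^TG(w)\le2^{-\Lambda}\|\nabla\ph(w)\|\,\|w-\rho\| .
\]
Hence $\|\tilde w-\rho\|\le2^{O(d^2R)-\Lambda}$. We return $\theta(2^y\circ\tilde w)$, whose value is at most $P(\theta^*)+\eta$.

In case (ii), the first inequality of \eqref{eq:cut}, with $z'=\rho$, reads
\begin{equation}\label{eq:cut2}
\|w\|^2+\sum_j\rho_j/w_j\le w^T\rho+d .
\end{equation}
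If $\|\tilde w\|\ge4\sqrt d$, then $\|w\|\ge3\sqrt d$, and \eqref{eq:cut2} gives $\|\rho\|\ge2\sqrt d$. So $D\ge2$, and we return index $0$. Otherwise $\|w\|\le5\sqrt d$, and $\ph(w)\ge40d^2$ forces $\min_jw_j\le1/(24d)$. We return an index $i$ that minimizes $\tilde w_i$. Then $w_i\le1/(12d)$, and \eqref{eq:cut2} gives $\rho_i\le6dDw_i\le D/2$.
\end{proof}

The information in \eqref{eq:label} is weak, but it is enough for a search over an exponentially wide range.

\begin{proposition}\label{pro:search}
Let $\zeta\in\Z^p$ be unknown, with $\|\zeta\|_\infty\le U$ and $p,U\ge2$. Suppose that an oracle, given $y\in\Z^p$, either ends the search or returns an index satisfying \eqref{eq:label}. Put $X=p\log_2U$. A deterministic algorithm makes the oracle end the search within $X^{O(\log X)}$ queries and bit operations. All its queries satisfy $\|y\|_\infty=O(p^2U)$.
\end{proposition}

\begin{proof}
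Say that $l$ is \emph{above} $i$ at $y$ if $\zeta_l-y_l>\zeta_i-y_i$. For $k=1,2,4,\dots$ we construct a procedure $\mathcal Q_k(y)$. Unless the oracle ends the search, it returns an index that has at least $k$ indices above it at $y$. The oracle itself is $\mathcal Q_1$. For $k\ge p$ no such index exists, so a call to $\mathcal Q_k(0)$ must end the search.

\emph{Construction of $\mathcal Q_{2k}(y)$.} Let $K=2(U+\|y\|_\infty)+1$, and let $q$ be an integer fixed below. A \emph{hypothesis} is a nonempty set $S$ of at most $q$ indices, together with heights $h_l\in\{1,\dots,K\}$ for $l\in S$. Initially all hypotheses are alive. Let $n_i$ count the live hypotheses whose set contains $i$. As soon as some $n_i$ is zero, return $i$.

Otherwise, give each live hypothesis the weight $\omega(S)=\sum_{i\in S}1/n_i$. Find a minimizer $s\in\Z^p_{\ge0}$ of
\[
f(s)=\sum_{(S,h)\text{ alive}}\omega(S)\max\Bigl(0,\max_{l\in S}(h_l-s_l)\Bigr)+\frac1{2p}\sum_ls_l .
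\]
Clearly $s\le K\one$. Call $\mathcal Q_k(y+s)$, and let $j$ be its answer. Remove every hypothesis with
\begin{equation}\label{eq:kill}
j\in S\qquad\text{and}\qquad h_j-s_j\ge\max\Bigl(0,\max_{l\in S}(h_l-s_l)\Bigr),
\end{equation}
and repeat.

\emph{Number of calls.} We claim that $s\ge\one$. If $s_i=0$, then the hypotheses containing $i$ all have a positive maximum, and their total weight is at least one. Replacing $s$ by $s+\one$ would lower the first sum by at least one and raise the second by $\frac12$. This proves the claim.

So $s_j$ can be lowered by one within the domain, and doing so cannot decrease $f$. The first sum grows by exactly the weight of the hypotheses in \eqref{eq:kill}. That weight is therefore at least $1/(2p)$. It also equals the sum of the relative decreases of the numbers $n_i$. Hence $\sum_i\ln n_i$ falls by at least $1/(2p)$ in each call.

Initially $n_i\le(pK)^q$, so there are at most $T=\lceil2p^2q\ln(pK)\rceil+1$ calls. We choose $q=O(\log(p\log K))$ so that $q\ge\log_2T+2$.

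\emph{Correctness.} Suppose that the set $A$ of indices above $i$ at $y$ has fewer than $2k$ elements. We show that $i$ is not returned. For every $l$, put $h_l=(\zeta_l-y_l)-(\zeta_i-y_i)+1$. Then $h_i=1$, all $h_l\le K$, and $A=\{l:h_l\ge2\}$.

Consider a call whose answer $j$ has $h_j-s_j\ge0$. At least $k$ indices $l$ satisfy $h_l-s_l>h_j-s_j$. Since $s\ge\one$, they all lie in $A$, and they form more than half of $A$. There are at most $T$ such subsets. Some element of $A$ lies in more than half of them. Repeating this choice gives at most $\log_2T+1$ elements that meet all the subsets. Let $S$ consist of these elements and $i$. The hypothesis $(S,h)$ never satisfies \eqref{eq:kill}, so $n_i$ stays positive.

\emph{Cost.} The quantity $U+\|y\|_\infty$ grows by a factor of at most four per level, and there are $\lceil\log_2p\rceil$ levels. This proves the bound on the size of the queries. It also gives $T=X^{O(1)}$ and $q=O(\log X)$. The total number of calls is $X^{O(\log p)}$.

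To compute $n_i$ or $f(s)$, enumerate the sets $S$. For fixed $S$, both survival and the term attaining the maximum are determined by $O(Tq^2)$ inequalities. Each compares a height, or a difference of two heights, with an integer. These inequalities divide the heights into $(Tq)^{O(q)}$ cells. We list the cells by adding one inequality at a time and discarding infeasible systems.

On each cell we must sum an affine function over the integer points. We sum out one variable at a time. Splitting according to its tightest lower and upper bounds, with ties broken by index, gives at most $q^2$ systems of the same kind. The power sum formulas raise the degree of the summand by one. So each cell costs $q^{O(q)}X^{O(1)}$ bit operations.

Finally, each term of $f$, and hence $f$ itself, satisfies
\[
f(s)+f(s')\ge f\bigl(\lceil(s+s')/2\rceil\bigr)+f\bigl(\lfloor(s+s')/2\rfloor\bigr).
\]
Functions with this property are called $L^\natural$-convex. They can be minimized over $\{0,\dots,K\}^p$ with $\poly(p,\log K)$ evaluations and polynomial additional work \cite[Section~10.3]{Mur}. The total cost is $X^{O(\log X)}$.
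\end{proof}

\section{The Exact Screening Test}

Use Lemma~\ref{lem:label} as the oracle in Proposition~\ref{pro:search}, with $p=2m+1$ and $U=O(R)$. This proves the following result, which allows arbitrary real data.

\begin{theorem}\label{thm:approx}
Let $R\ge N$, let all coefficients have absolute value at most $2^R$, and let $\eta=2^{-R}$. A deterministic algorithm computes $\theta$ with $P(\theta)\le\min P+3m\eta$ in $2^{O(\log^2(N+\log R))}$ operations.
\end{theorem}

To obtain exact answers we use a standard \emph{separation bound}. Suppose that a subset of $\R$ is defined by an existential formula in $O(N)$ variables, using polynomials of bounded degree with integer coefficients of $O(L+\log N)$ bits. Then each of its nonzero boundary points has absolute value between $2^{-E}$ and $2^E$, where $E=L\,2^{O(N)}$. This follows from the degree and bit size bounds for quantifier elimination \cite[Theorem~14.16]{BPR} and Cauchy's bound on roots.

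\begin{theorem}\label{thm:exact}
Let the system \eqref{eq:region} have $N$ integer coefficients of at most $L$ bits. A deterministic algorithm decides whether $\RR$ is empty in
\[
2^{O(\log^2(N+\log L))}
\]
operations. Moreover, either answer has a certificate of $O(m(N+\log L))$ bits that can be verified in $\poly(N,\log L)$ operations.
\end{theorem}

\begin{proof}
Apply the separation bound to $\{\|\theta\|^2:\theta\in\RR\}$. If $\RR$ is nonempty, it has a point with $\|\theta\|^2\le2^E$. We may assume that $E\ge L+N+3$.

Next apply the bound to the set of $t\ge0$ for which some $\theta$ satisfies $\|\theta\|^2\le2^{E+1}$ and $V_k(\theta)\le t$ for all $k$. If $\RR$ is empty, the least such $t$ is positive by compactness. It is then at least $2^{-E'}$, where $E'=E\,2^{O(N)}$.

Run Theorem~\ref{thm:approx} with $b=0$ and $R=E+E'+1$. Report that $\RR$ is nonempty exactly when the output satisfies
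\[
\|\theta\|^2\le2^{E+1}\qquad\text{and}\qquad V_k(\theta)<2^{-E'}\ \text{ for all }k .
\]
These conditions can be checked by squaring. If $\RR$ is empty, no point satisfies them. If $\RR$ is nonempty, then $P(\theta)\le\eta(2^{E-1}+3m)\le\eta2^E$. Hence $\|\theta\|^2\le2^{E+1}$ and $V_k(\theta)^2\le\eta^22^{E+1}<2^{-2E'}$. Since $\log R=O(N+\log L)$, the cost is as stated.

The certificate is a vector $y$, with $\|y\|_\infty=O(R)$, at which the procedure of Lemma~\ref{lem:label} returns a point. Any such point decides the problem as above. The vector $y=\zeta$ qualifies, because no index satisfies \eqref{eq:label} there.
\end{proof}

PosSLP is the problem of deciding whether an integer given by an arithmetic circuit is positive. An oracle for it simulates exact arithmetic with polynomial overhead \cite{ABKM}. So Theorem~\ref{thm:exact} places second-order cone feasibility in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and in deterministic quasi-polynomial time with the same oracle.

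\begin{corollary}\label{cor:screen}
For integer data, the following questions can be decided within the bound of Theorem~\ref{thm:exact}: whether $\mu(b)<1$ on a compact region \eqref{eq:region}, and whether a given coordinate vanishes throughout a region \eqref{eq:region}.
\end{corollary}

\begin{proof}
For the first question, add the constraint $b^T\theta\ge1$. For the second, the separation bound shows that a coordinate which is not identically zero reaches absolute value $2^{-E-1}$ or more. Test the two constraints $\pm2^{E+1}\theta_i\ge1$ separately. This raises $\log L$ by only $O(N)$.
\end{proof}

The second question describes perfect screening. Consider a sparse estimator defined by a second-order cone program with integer data, attained primal and dual optima, and no duality gap. Its optimal pairs form a region \eqref{eq:region}, given by the primal constraints, the dual constraints and equality of the objectives. Corollary~\ref{cor:screen} then finds exactly the coefficients that vanish in every solution. This covers overlapping groups and the square-root lasso, for example.

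\section{A Polynomial Bound for the Group Lasso}

Let $B_k$ be the block of the dictionary that belongs to group $k$. The optimal residual $\tilde\theta$ of the group lasso is the projection of $x$ onto $\{\theta:\|B_k^T\theta\|\le\lambda\text{ for all }k\}$. A region bound discards group $k$ by proving that $\|B_k^T\tilde\theta\|<\lambda$. We now decide this inequality in polynomially many operations.

More generally, let $\tilde\theta$ be the projection of $x$ onto the set
\begin{equation}\label{eq:proj}
g_k(\theta):=\tfrac12\|A_k\theta\|^2-\ell_k(\theta)\le0,\qquad k=1,\dots,m .
\end{equation}
The data, including $x$, are $N$ integers of at most $L$ bits. We assume that $\ell_k(0)>0$, so the origin is strictly feasible.

Let $\theta(\sigma)$ minimize $\frac12\|\theta-x\|^2+\sum_k\sigma_kg_k(\theta)$, and now write $F_k(\sigma)=-g_k(\theta(\sigma))$. The useful feature of this problem is that $F$ extends to slightly negative multipliers. Put $\kappa=1/(2+2\sum_k\|A_k\|_F^2)$. For $\sigma>-\kappa\one$, the Hessian in $\theta$ satisfies
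\[
I+\sum_k\sigma_kA_k^TA_k\succeq\tfrac12I+\sum_k(\sigma_k+\kappa)A_k^TA_k .
\]
As in Lemma~\ref{lem:adm}, we find $\dot\sigma^T\dot F\ge\sum_k(\sigma_k+\kappa)\|A_k\dot\theta\|^2$, and the third derivative of the dual function is $3\sum_k\dot\sigma_k\|A_k\dot\theta\|^2$. So $F$ is admissible as a function of $\sigma+\kappa\one$. It is then also admissible as a function of $\sigma>0$.

Let $R\ge L+N$ and $\eta=2^{-R}$. Minimizing $\frac12\|\theta-x\|^2-\eta^2\sum_k\ln(-g_k(\theta))$ gives $\sigma^*>0$ with $\sigma_k^*F_k(\sigma^*)=\eta^2$. Comparing the Lagrangian at $\theta(\sigma^*)$ and at $0$ gives
\[
\tfrac12\|\theta(\sigma^*)-x\|^2+\sum_k\sigma_k^*\le\tfrac12\|x\|^2+m\eta^2 .
\]
Hence $\sigma_k^*+\kappa\le S:=\|x\|^2+m+1$. Also, the real vector $\zeta=\log_2(\sigma^*/\eta)$ lies in $[-U,U]^m$ for a power of two $U=O(R)$.

For an integer vector $y$ in this box, define
\[
p^*=2^{\zeta-y}=2^{-y}\circ\sigma^*/\eta,\qquad f^*=1/p^*=2^y\circ F(\sigma^*)/\eta,\qquad D=2^{\|\zeta-y\|_\infty}.
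\]
In this section, \emph{polynomial} means $\poly(N,L,\log R)$. We always apply Proposition~\ref{pro:path} with $\Lambda$ a large multiple of $m^3R$.

\begin{lemma}\label{lem:res}
Given $y$ and $u\in\R^m$ with $\|u\|\le2^{O(R)}$, one can compute in polynomially many operations vectors $p,f$ with $p+f=u$ and $(p-p^*)^T(f-f^*)\ge-1$.
\end{lemma}

\begin{proof}
Write $\sigma=Sz-\kappa\one$. The point $z^*$ corresponding to $\sigma^*$ lies in $[\kappa/S,1]^m$, so $\ph(z^*)\le\Gamma$ for a known $\Gamma=O(m(L+N))$. Apply Proposition~\ref{pro:path} to the admissible map
\[
z\mapsto S\bigl(F(\sigma)+4^{-y}\circ\sigma-\eta2^{-y}\circ u\bigr).
\]
At the resulting path point $z=z(\nu)$, put $p=2^{-y}\circ\sigma/\eta$ and $f=u-p$. The path equation says that $\eta2^{-y}\circ f=F(\sigma)+\nu\nabla\ph(z)/S$. Monotonicity of $F$ and convexity of $\ph$ give
\[
\eta^2(p-p^*)^T(f-f^*)\ge\nu\nabla\ph(z)^T(z-z^*)\ge\nu(\ph(z)-\Gamma).
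\]
This is at least $-2^{-\Lambda}\Gamma$ in case (i), and it is nonnegative in case (ii). Using the computed approximation of $z$ changes the inner product by at most $2^{O(R)-\Lambda}$.
\end{proof}

With this lemma we can obtain a sign for every coordinate at once.

\begin{lemma}\label{lem:sign}
Given $y$, one can compute in polynomially many operations either a point $\theta$ with $\|\theta-\tilde\theta\|^2\le4m\eta^2$, or a vector $\xi\in\{-1,1\}^m$. In the second case, $D\ge125m$, and $\xi_k$ is the sign of $\zeta_k-y_k$ whenever $|\zeta_k-y_k|\ge\|\zeta-y\|_\infty-3$.
\end{lemma}

\begin{proof}
First apply Proposition~\ref{pro:path}, with $\Gamma=m(125m)^2+1$, to the map
\[
p\mapsto2^y\circ F(\eta2^y\circ p)/\eta-1/p,
\]
whose zero is $p^*$. In case (i), the computed multipliers $\sigma=\eta2^y\circ p>0$ satisfy $0\le\sigma_kF_k(\sigma)\le2\eta^2$. Then $\theta(\sigma)$ is feasible with duality gap at most $2m\eta^2$, and we return it. In case (ii), \eqref{eq:cut} gives $\ph(p^*)\ge\Gamma$, so $D\ge125m$. We continue in this case with a form of the Peaceman--Rachford iteration \cite{LM}.

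Put $W=1000m^2$ and $T=20mW$. For a parameter $s\ge1$, start from $v_0=0$. Given $v_t$, define positive vectors $p_t,f_t$ coordinatewise by
\[
p_t-f_t=v_t,\qquad\min(p_t,f_t)=s^2/(|v_t|+s).
\]
In every coordinate their product is at most $s^2$ and their sum is at least $s$. Apply Lemma~\ref{lem:res} to $u=p_t+f_t$, and let $v_{t+1}$ be the difference $p-f$ of its outputs. The run \emph{fails}, and stops, if some $\|v_t\|$ with $t\le T$ exceeds $Ws$.

Let $v^*=p^*-f^*$, so that $\|v^*\|\le\sqrt mD$. Using $\|a+b\|^2-\|a-b\|^2=4a^Tb$ twice gives
\begin{align}
\|v_{t+1}-v^*\|^2&\le\|v_t-v^*\|^2+4(p_t-p^*)^T(f_t-f^*)+4\notag\\
&\le\|v_t-v^*\|^2+12ms^2-4(p_t^Tf^*+f_t^Tp^*).\label{eq:PR}
\end{align}
Thus $\|v_t\|\le2\sqrt mD+s\sqrt{12mT}\le2\sqrt mD+Ws/2$. A failed run therefore has $s<D/(250m)$. In particular, the run with $s=2^{2U}$ succeeds.

By binary search on the exponent, we find a successful power of two $s$ such that either $s=1$ or the run with $s/2$ fails. In both cases $s\le D/(125m)$. Let $\bar p,\bar f$ be the averages of $p_t,f_t$ over $0\le t<T$ in this run. Summing \eqref{eq:PR} gives
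\[
\bar p^Tf^*+\bar f^Tp^*\le3ms^2+\frac{\|v_T\|\,\|v^*\|}{2T}\le\Bigl(\frac3{125}+\frac1{40}\Bigr)sD<\frac{sD}{16}.
\]
Set $\xi_k=1$ if $\bar p_k\ge\bar f_k$, and $\xi_k=-1$ otherwise. If $p_k^*\ge D/8$, then $\bar f_k<s/2$, so $\xi_k=1$. The case $f_k^*\ge D/8$ is symmetric.
\end{proof}

We now need the fixed point theorem of \cite{OAI}; see also \cite{Fea}. Let $\Phi:[-1,1]^m\to[-1,1]^m$ contract the maximum norm by the factor $1-2^{-j}$. Suppose that an oracle evaluates $\Phi$ at dyadic points to any requested number of bits. Then a deterministic algorithm finds a point within $2^{-k}$ of the fixed point in $\poly(m,j,k)$ queries and bit operations.

\begin{theorem}\label{thm:group}
For $R\ge L+N$, the projection $\tilde\theta$ onto \eqref{eq:proj} can be computed to within $2\sqrt m\,2^{-R}$ in $\poly(N,L,\log R)$ operations. The set of constraints that are active at $\tilde\theta$ can be found exactly in $\poly(N,L)$ operations.
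\end{theorem}

\begin{proof}
Run the fixed point algorithm on $[-U,U]^m$, with factor $\gamma=1-1/(2U)$ and target distance one. At a query $y'$, apply Lemma~\ref{lem:sign} to a nearest integer vector. If it returns a point, we are done. Otherwise $\|\zeta-y'\|_\infty\ge6$, and $\xi_k$ has the correct sign whenever $|\zeta_k-y_k'|\ge\|\zeta-y'\|_\infty-2$. Hence
\[
\|y'+\xi-\zeta\|_\infty\le\|y'-\zeta\|_\infty-1\le\gamma\|y'-\zeta\|_\infty .
\]

We adjust this answer to agree with the earlier ones. Suppose that the earlier queries and answers $y^t\mapsto\Phi^t$, together with $\zeta\mapsto\zeta$, form a $\gamma$-Lipschitz map into the box. For each $k$, consider the intervals
\[
[-U,U],\qquad \Phi_k^t\pm\gamma\|y'-y^t\|_\infty\ \ (\text{all }t),\qquad \zeta_k\pm\gamma\|y'-\zeta\|_\infty .
\]
They intersect pairwise, so they have a common point. All but the last are known, and the last contains $y_k'+\xi_k$. Answer with the point of the intersection of the known intervals that is nearest to $y_k'+\xi_k$. This point lies in the last interval too, so the Lipschitz property persists. The answers are dyadic, with only $O(\log U)$ more bits than the longest query.

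By coordinatewise Lipschitz extension and clipping, every finite transcript extends to a $\gamma$-contraction of the box with fixed point $\zeta$. So the algorithm halts in polynomial time, within distance one of $\zeta$. At the nearest integer vector we have $D<3$, and there Lemma~\ref{lem:sign} must return a point.

For the last claim, the optimality conditions define the number $g_k(\tilde\theta)$ by an existential formula of bounded degree. By the separation bound, this number is either zero or at most $-2^{-E}$, where $E=L\,2^{O(N)}$. Taking $R=CE$ distinguishes the two cases, and $\log R=O(N+\log L)$.
\end{proof}

\section{Conclusion}

An exact screening test does not need a closed form. For any region described by second-order cone constraints, it can be decided in quasi-polynomially many arithmetic operations. The same bound holds for second-order cone feasibility in general. For the group lasso, the ideal test at the dual solution takes polynomially many operations. The exponents are large and the arithmetic is exact, so these are complexity bounds rather than practical screening rules.

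Two questions remain open. A polynomial version of Proposition~\ref{pro:search} would make Theorem~\ref{thm:exact} polynomial, since every other step already is. It is also natural to ask for a similar bound for semidefinite constraints, where we do not know a counterpart of the elimination \eqref{eq:Psi} with scalar weights.

\end{document}
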